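# A Short Proof of Lower Bounds for the Asymptotic Minimax Risk, with Applications to Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä showed that when local density experiments converge weakly to a Gaussian shift experiment, the Gaussian minimax risk gives asymptotic lower bounds for the pointwise and the integrated risk. We give a short, self-contained proof of these general bounds and of the accompanying convergence theorem. No comparison of experiments is needed. For double-smooth densities on the two-dimensional sphere we obtain his constant 0.449 for every power loss, under the restriction on the density class which his proof also needs. For squared error we obtain 0.479. His spherical bound for the integrated risk is recovered in dimensions $2\le d\le34$ and given a modified constant in higher dimensions, where the original form eventually fails.

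**AMS 2000 subject classifications**

Primary: 62G07. Secondary: 62C20, 62H11.

**Key words and phrases**

Bayes risk, density estimation, directional data, likelihood ratio, minimax lower bound.

## 1 Introduction

We will reprove the main result of Klemelä (2003), cited below as [K]. It bounds the asymptotic minimax risk of density estimation from below by the minimax risk of a Gaussian limit experiment. It has a pointwise form and an integrated form, Theorems 4.1 and 5.1 of [K], and the convergence which they assume is supplied by Theorem 3.1 of [K]. We prove these three theorems in full generality, under the same numbers.

The proof in [K] builds on Low (1992, 1993) and Golubev and Nussbaum (1990). It calls on eight results from Strasser (1985), including the randomization criterion and the convergence theory of experiments. Pollard (2000) gave a more direct route to the asymptotic minimax theorem, by constructing randomizations from a coupling. Other elementary bounds come from the van Trees inequality, see Gassiat and Stoltz (2024) and Young (2026). These in general lie below the Gaussian minimax risks considered here.

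Our proof has three steps.

1. A Bayes risk is the expectation of a lower semicontinuous function of the likelihood ratios. Thus the passage to the limit is the portmanteau theorem.
2. The likelihood factorizes over disjoint cells, and the factors of the other cells integrate out exactly. This replaces the comparison of experiments for the integrated risk.
3. One Taylor expansion of a bounded function gives the limit law of the likelihood ratios. This replaces the truncation argument, the law of large numbers and the central limit theorem.

The tools are classical. Writing Bayes risks as integrals of homogeneous functions goes back to Blackwell (1951) and Le Cam, see Torgersen (1991). Yang and Wu (2026) recently passed to the limit in finite-prior Bayes risks for squared error. Product priors were used by Assouad (1983) and in the papers on which [K] builds. The third step is Le Cam's Hellinger transform at imaginary arguments. Lemma 2.2 is Le Cam's minimax theorem, whose compactness argument is explained by Pollard (2000). Our contribution is to show that these few facts suffice.

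Section 2 treats Bayes risks and Section 3 the Gaussian limit. Sections 4 and 5 each begin with a general bound and then apply it to the sphere. The applications need three comments.

- Theorem 4.3 of [K] needs the restriction $1/(4\pi)<M\le1/(\pi\delta^2)$ on the parameters of the class. This is used in its proof, and we state it.
- That theorem is stated for all powers $p>0$, but its constant is read from a table for $p=2$. We get $p\ge2$ from two points. Section 6 supplies $p<2$ by a separate calculation, which no other result uses.
- Theorem 5.3 of [K] is false for large $d$. We prove it for $2\le d\le34$, as a case of a bound valid for all $d\ge2$.

## 2 Basic Concepts

Let $E=(\Omega,\mathcal A,P_h:h\in H)$ be an experiment, $\mathbf D$ a topological space of actions, and $W_h:\mathbf D\to[0,\infty)$ continuous losses. Let $L(E)$ consist of the finite signed measures dominated by a countable mixture of the $P_h$.

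A *generalized decision function* is a bilinear form $\beta$ on $\mathcal C_b(\mathbf D)\times L(E)$ which is nonnegative on nonnegative arguments and satisfies $\beta(1,\lambda)=\lambda(\Omega)$. It follows that $|\beta(g,\lambda)|\le\|g\|_\infty|\lambda|(\Omega)$. For continuous $W\ge0$ and $\lambda\ge0$, put $\beta(W,\lambda)=\sup_k\beta(W\wedge k,\lambda)$. This extension is additive, positively homogeneous and monotone in each argument. A Markov kernel $\rho$ gives the example $\beta(g,\lambda)=\iint g(a)\rho(\omega,da)\,d\lambda(\omega)$. Write
$$\mathcal M(E)=\inf_\beta\sup_{h\in H}\beta(W_h,P_h),$$
and write $\mathcal M_0(E)$ when the infimum is over Markov kernels only.

A *finite prior* is a probability vector $q$ on a finite set $J\subset H$. Define
$$V_q(\ell)=\inf_{a\in\mathbf D}\sum_{h\in J}q_h\ell_hW_h(a),\qquad \ell\in[0,\infty)^J .$$
This function is nonnegative, nondecreasing and positively homogeneous. It is also lower semicontinuous: if $\ell^k\to\ell$, then ultimately $\ell^k\ge(1-\epsilon)\ell$, and so $V_q(\ell^k)\ge(1-\epsilon)V_q(\ell)$.

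Let $\mathbf p=(p_h)_{h\in J}$ be the densities of the $P_h$ with respect to a dominating measure $\lambda$, and put
$$B(E,q)=\int V_q(\mathbf p)\,d\lambda .$$
By homogeneity this does not depend on $\lambda$.

Weak convergence $E_n\xrightarrow{w}E$ means that, for finite $J$ and $\eta\in J$, the law of $L_n=(dP_{h,n}/dP_{\eta,n})_{h\in J}$ under $P_{\eta,n}$ converges to the corresponding law in $E$.

**Theorem 2.1** *Let $q$ be a finite prior.*

*(i) Every generalized decision function satisfies $\sum_hq_h\beta(W_h,P_h)\ge B(E,q)$.*

*(ii) If $E_n\xrightarrow{w}E$ and the measures of $E$ are mutually equivalent, then $\liminf_n B(E_n,q)\ge B(E,q)$.*

*Proof.* (i) For a kernel, integrate the inequality $\sum_hq_hp_hW_h(a)\ge V_q(\mathbf p)$. In general take $\lambda=\sum_{h\in J}P_h$ and nonnegative simple functions $\mathbf p^k\uparrow\mathbf p$. On a set $A$ where $\mathbf p^k$ has the constant value $c$,
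$$\sum_hq_h\beta(W_h,c_h\lambda|_A)=\beta\Big(\sum_hq_hc_hW_h,\lambda|_A\Big)\ge V_q(c)\lambda(A).$$
Sum over these sets and apply Fatou's lemma.

(ii) Restricting the integral to the set where $P_{\eta,n}$ has positive density gives $B(E_n,q)\ge\int V_q(L_n)\,dP_{\eta,n}$. For $E$ the corresponding relation is an equality. Since $V_q$ is nonnegative and lower semicontinuous, the portmanteau theorem applies. □

**Lemma 2.2** *We have $\mathcal M(E)=\sup_qB(E,q)$. If $E$ is dominated and $\mathbf D$ is a compact interval, then also $\mathcal M_0(E)=\sup_qB(E,q)$.*

*Proof.* Let $B$ be the supremum. By Theorem 2.1 (i), we need only find $\beta$ with all risks at most $B$, and we may assume $B<\infty$.

Fix a finite $J$ and $\epsilon>0$. Choose actions $a_1,a_2,\dots$ whose loss vectors are dense among all loss vectors in $\mathbf R^J$. For a prior $q$ on $J$, consider the rule which minimizes $\sum_h q_hp_hW_h(a)$ over $a_1,\dots,a_k$. Its risks are finite, and its average risk decreases to $B(E,q)\le B$ by dominated convergence.

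Hence the convex set of finite risk vectors meets $(-\infty,B+\epsilon)^J$. Otherwise a separating hyperplane would give a prior under which all these rules have average risk at least $B+\epsilon$.

The sets $\{\beta:\max_{h\in J}\beta(W_h,P_h)\le B+\epsilon\}$ therefore have the finite intersection property. They are closed under pointwise convergence, and in this topology the set of all $\beta$ is compact by Tychonoff's theorem. Take $\beta$ in their intersection.

In the dominated case $L(E)=L_1(\lambda)$ for a probability measure $\lambda$, so $\beta(g,\cdot)$ is integration against some $Kg\in L_\infty(\lambda)$. Take a countable dense rational subspace of $\mathcal C(\mathbf D)$ containing 1. Outside one null set, $g\mapsto Kg(\omega)$ is rationally linear and positive on it, with $K1(\omega)=1$. The Riesz theorem gives a kernel representing $\beta$. □

## 3 Convergence to a Gaussian Shift Experiment

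Let $0\in H\subset L_2(\mathcal Y,\nu)$. The Gaussian shift experiment $E(H)$ consists of the measures $G_h$, $h\in H$, given by
$$dG_h/dG_0=\exp\{X(h)-\|h\|^2/2\}.$$
Here $X$ is, under $G_0$, a centered Gaussian process with covariance $\langle h,k\rangle$.

Let $f_0$ be a density on a $\sigma$-finite measure space $(\mathcal X,\mu)$, with law $P_0$. Let $f_{h,n}=f_0+T_nh$ be densities, at least for large $n$, with $T_n0=0$. Denote their laws by $P_{h,n}$, and let $E_n=(P_{h,n}^n:h\in H)$. Put $\xi_{h,n}=T_nh/f_0$.

**Theorem 3.1** *Assume that for all $h,k\in H$ and $\epsilon>0$, with expectations under $P_0$,*

*(i) $nP_{h,n}(f_0=0)\to0$,*

*(ii) $n\mathrm E\,\xi_{h,n}\xi_{k,n}\to\langle h,k\rangle$,*

*(iii) $n\mathrm E[\xi_{h,n}^2;|\xi_{h,n}|>\epsilon]\to0$.*

*Then $E_n\xrightarrow{w}E(H)$.*

The contiguity assumed in [K] implies (i), because under $P_0^n$ no observation falls in $\{f_0=0\}$. Linearity of $T_n$ is not needed.

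*Proof.* Fix a finite $J$ and $t\in\mathbf R^J$. Let $F(x)=\prod_{h\in J}(1+x_h)^{it_h}$ when all $x_h>-1$, and $F(x)=0$ otherwise. Then
$$F(x)=1+i\sum t_hx_h-\frac i2\sum t_hx_h^2-\frac12\Big(\sum t_hx_h\Big)^2+r(x),$$
where $r(x)=o(|x|^2)$ at zero. Since $F$ is bounded, $r(x)/|x|^2$ is bounded everywhere.

Substitute $\xi_n=(\xi_{h,n})_{h\in J}$. Conditions (ii) and (iii) give $n\mathrm E|r(\xi_n)|\to0$. Condition (i) gives $n\mathrm E\xi_{h,n}=-nP_{h,n}(f_0=0)\to0$. Thus
$$(\mathrm EF(\xi_n))^n\longrightarrow\exp\Big\{-\frac i2\sum t_h\|h\|^2-\frac12\Big\|\sum t_hh\Big\|^2\Big\}.$$

Let $L_{h,n}=dP_{h,n}^n/dP_0^n$. By independence, the left side is the characteristic function of $(\log L_{h,n})_{h\in J}$, restricted to the event that all $L_{h,n}>0$. The case $t=0$ shows that this event has probability tending to one. The right side is the characteristic function of $(X(h)-\|h\|^2/2)_{h\in J}$. Lévy's theorem gives convergence of the likelihood ratios under $P_0^n$.

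Finally, $L_{\eta,n}$ converges in law to a positive variable with mean one, and its mean tends to one by (i). It is therefore uniformly integrable, and the singular part of $P_{\eta,n}^n$ has vanishing mass. Weighting by $L_{\eta,n}$ gives the convergence of $(L_{h,n}/L_{\eta,n})_{h\in J}$ under $P_{\eta,n}^n$. □

## 4 Pointwise Risk

Let $E_n$ be the problem of estimating a real number $t_n(h)$ with loss $|t_n(h)-a|^p$. In $E(H)$ we use the loss $|t(h)-a|^p$.

**Theorem 4.1** *Let $p>0$ and $E_n\xrightarrow{w}E(H)$. Assume that*
$$t_n(h)=c_n+\gamma_n^{-1}\Phi\,(t(h)+\delta_n(h)),$$
*where $\gamma_n>0$, $\Phi\ne0$, $t$ is bounded on $H$, and $\delta_n(h)\to0$ for each $h$. Then*
$$\liminf_{n\to\infty}\gamma_n^p\,\mathcal M_0(E_n)\ge|\Phi|^p\,\mathcal M_0(E(H)).$$

Theorem 4.1 of [K] is the case $t_n(h)=D_{\mathbf F}f_{h,n}(x_0)$, $t(h)=D_{\mathbf G}h(y_0)$, where $D_{\mathbf F}$ and $D_{\mathbf G}$ are the linear operators used there.

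*Proof.* An affine change of the action reduces the claim to $c_n=0$, $\gamma_n=\Phi=1$. Fix a finite prior $q$ on $J$ and $0<\epsilon<1$. For large $n$, all $h\in J$ and all $a\in\mathbf R$,
$$|t_n(h)-a|^p\ge(1-\epsilon)|t(h)-a|^p-\epsilon .$$
Theorem 2.1, applied to the loss $|t(h)-a|^p$, gives
$$\liminf_n\mathcal M_0(E_n)\ge(1-\epsilon)B(E(H),q)-\epsilon .$$
Restricting the actions to a compact interval containing $t(H)$ does not change $V_q$. Let $\epsilon\to0$, take the supremum over $q$, and apply Lemma 2.2. □

Below, $Z$ is a standard normal variable. We will use the Gaussian integral
$$\mathrm E\,e^{-cZ^2/2}\cosh(sZ)=(1+c)^{-1/2}e^{s^2/(2+2c)}\tag{1}$$
and the Cauchy–Schwarz inequality in the form
$$\mathrm E\frac1{\cosh(sZ)}\ge\frac{(\mathrm Ev)^2}{\mathrm E\,v^2\cosh(sZ)} .\tag{2}$$

**Lemma 4.2** *Let $p\ge2$. If $\pm h\in H$, $\|h\|=1$ and $t(\pm h)=\pm1$, then $\mathcal M(E(H))>0.449$.*

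*Proof.* Let $q$ be uniform on $\pm h$, the prior of Casella and Strawderman (1981). The likelihood ratios are $\ell_\pm=e^{\pm Z-1/2}$. By Cauchy–Schwarz and convexity,
$$(\ell_+|1-a|^p+\ell_-|1+a|^p)(\ell_+^{-1}+\ell_-^{-1})\ge(|1-a|^{p/2}+|1+a|^{p/2})^2\ge4 .$$
Hence $V_q(\ell)\ge e^{-1/2}/\cosh Z$. Taking $v=1+6e^{-Z^2/2}$ in (2) and using (1),
$$B(E(H),q)\ge\frac{e^{-1/2}(1+3\sqrt2)^2}{e^{1/2}+6\sqrt2\,e^{1/4}+12\sqrt3\,e^{1/6}}=0.4493\ldots\qquad\square$$

### 4.1 Spherical double-smooth densities

Let $S_d$ be the unit sphere of $\mathbf R^{d+1}$, with surface measure $\mu$ of total mass $\omega_d$. Fix $x_0\in S_2$ and $M,\delta,C>0$. The Sacks–Ylvisaker class $\mathbf{SY}$ consists of the densities $f\le M$ on $S_2$ for which
$$|f(x)-f(x_0)-(x-x_0)'\nabla f(x_0)|\le\tfrac C2\|x-x_0\|^2\quad\text{when }\|x-x_0\|\le\delta .$$
Here $\nabla f$ is the gradient of $f(x/\|x\|)$.

**Theorem 4.3** *Let $1/(4\pi)<M\le1/(\pi\delta^2)$ and $p>0$. With the infimum over randomized estimators,*
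$$\liminf_{n\to\infty}n^{p/3}\inf_{\hat T}\sup_{f\in\mathbf{SY}}\mathrm E_f|\hat T-f(x_0)|^p\ge0.449\Big(\frac{3MC}{2\pi}\Big)^{p/3}.$$
*For $p=2$ the constant may be replaced by $0.479$.*

The restriction says that there are densities bounded below $M$ which are constant on the $\delta$-cap, at a level arbitrarily near $M$. The proof in [K] starts from such densities. Some restriction is necessary, since for $M=1/(4\pi)$ the class contains only the uniform law.

*Proof.* Take $1/(4\pi)<m<M$. Let $f_0$ be the density which equals $m$ on the $\delta$-cap and is constant elsewhere. Then $0<f_0\le m$. Let $\nu=3\,du$ on $[0,\infty)$, and let $H$ consist of the Borel functions with
$$h(u)=0\ \text{ for }u\ge4,\qquad|h(u)-h(0)|\le u\ \text{ for }u\ge0.\tag{3}$$
These functions are uniformly bounded. Put
$$\alpha_n=\Big(\frac{3mC}{2\pi n}\Big)^{1/3},\qquad g_h(x)=\alpha_nh\Big(\frac{C\|x-x_0\|^2}{2\alpha_n}\Big),\qquad T_nh=g_h-f_0\int g_h\,d\mu .$$
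By (3), $|g_h(x)-g_h(x_0)|\le C\|x-x_0\|^2/2$. Thus, for large $n$, every $f_{h,n}$ has zero gradient at $x_0$ and belongs to $\mathbf{SY}$.

The cap $\|x-x_0\|^2\le s$ has area $\pi s$ for $s\le4$. Hence, for large $n$,
$$\frac nm\int g_hg_k\,d\mu=\langle h,k\rangle,\qquad\int g_h\,d\mu=O(n^{-2/3}).$$
Since $\xi_{h,n}=g_h/m-\int g_h\,d\mu$ tends to zero uniformly, the conditions of Theorem 3.1 hold. Also $f_{h,n}(x_0)=m+\alpha_n(h(0)+o(1))$.

Apply Theorem 4.1 with $t(h)=h(0)$ and let $m\uparrow M$. This gives the claim with the constant
$$R_p=\mathcal M_0(E(H)).$$
The function $\varphi(u)=(1-u)_+$, the hardest direction of Donoho and Liu (1991) in the variable $u$, has $\|\varphi\|=\varphi(0)=1$, and $\pm\varphi\in H$. Lemma 4.2 gives $R_p>0.449$ for $p\ge2$. The remaining assertions are Lemma 6.1. □

In these units, the upper bound for $p=2$ in Section 4.3.2 of [K] is $(2/3)^{2/3}3^{-1/3}<0.5292$. Its ratio to the lower bound is thus reduced from 1.18 to less than 1.11.

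### 4.2 Spherical densities with bounded Laplacians

Theorem 4.4 of [K] concerns estimation of $\Delta^{r/2}f(x_0)$ under the single constraint $|\Delta^{s/2}f(x_0)|\le C$, where $s>r\ge0$ are even. It holds because this minimax risk is infinite for every $n$.

To see this, choose a smooth $u>0$ with $\Delta^{s/2}u(x_0)=0$ and $\Delta^{r/2}u(x_0)\ne0$. A constant will do for $r=0$. Otherwise use a large constant plus a suitable combination of the zonal harmonics of degrees one and two.

For any $A>0$ there are smooth densities which equal $Au$ near $x_0$ and are arbitrarily close in $L_1$ to the uniform density. All of these satisfy the constraint. Comparing them with the uniform density gives a risk at least of order $A^p$, and $A$ is arbitrary.

## 5 Integrated Risk

Let $p\ge1$, let $f_0\in L_p(\mu)$ be a density, and let $0\in H\subset L_2(\nu)\cap L_p(\nu)$. Let $A_{n,i}$, $i\in I_n$, be finitely many cells, disjoint up to null sets, on which $f_0>0$. For $h\in H$, let $T_{n,i}h\in L_p(\mu)$ vanish outside $A_{n,i}$, have integral zero, and satisfy $f_0+T_{n,i}h\ge0$.

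Let $E_{n,i}$ be the experiment of $n$ observations from $f_0+T_{n,i}h$, $h\in H$. Let $E_n^*$ be the experiment of $n$ observations from
$$f_{\underline h}=f_0+\sum_{i\in I_n}T_{n,i}h_i,\qquad\underline h\in H^{I_n}.$$
In $E_n^*$ the loss is $\int|f_{\underline h}-a|^pd\mu$, $a\in L_p(\mu)$. In $E_{n,i}$ and $E(H)$ it is $W_h(a)=\int|h-a|^pd\nu$, $a\in L_p(\nu)$.

**Theorem 5.1** *Assume that $E_{n,k(n)}\xrightarrow{w}E(H)$ for every sequence $k(n)\in I_n$. Assume also that there are constants $\Phi_{n,i}>0$ and maps $U_{n,i}$ into $L_p(\nu)$ such that*
$$\int_{A_{n,i}}|T_{n,i}h-f|^pd\mu\ge\Phi_{n,i}W_h(U_{n,i}f)\tag{4}$$
*for all $h\in H$ and $f\in L_p(A_{n,i},\mu)$. If $\gamma_n^p\sum_i\Phi_{n,i}\to\Phi>0$, then*
$$\liminf_{n\to\infty}\gamma_n^p\,\mathcal M(E_n^*)\ge\Phi\,\mathcal M(E(H)).$$

*Proof.* Fix a finite prior $q$ on $J$, and give $\underline h$ the product prior $q^*$. For the sample $X_1,\dots,X_n$ put
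$$L_{i,h}=\prod_{k=1}^n\Big(1+\frac{T_{n,i}h}{f_0}(X_k)\Big),\qquad L_i=(L_{i,h})_{h\in J},\qquad\bar L_i=\sum_hq_hL_{i,h}.$$
Because the cells are disjoint, the likelihood of $\underline h$ with respect to $P_0^n$ is $\prod_iL_{i,h_i}$.

By (4), the loss of an action $a$ is at least $\sum_i\Phi_{n,i}W_{h_i}(a_i)$, where $a_i=U_{n,i}((a-f_0)|_{A_{n,i}})$. Sum over $\underline h$ and minimize each term separately. This gives
$$B(E_n^*,q^*)\ge\sum_i\Phi_{n,i}\int V_q(L_i)\prod_{j\ne i}\bar L_j\,dP_0^n .$$

The measure $\prod_{j\ne i}\bar L_j\,dP_0^n$ is a mixture of laws of samples from densities which equal $f_0$ on $A_{n,i}$. The vector $L_i$ depends only on the observations falling in $A_{n,i}$, so under each of these laws it has the same distribution as under $P_0^n$. The $i$th integral is therefore exactly $B(E_{n,i},q)$.

Let $k(n)$ minimize $B(E_{n,i},q)$ over $i$. By Theorem 2.1,
$$\liminf_n\gamma_n^p\,\mathcal M(E_n^*)\ge\Phi\liminf_nB(E_{n,k(n)},q)\ge\Phi\,B(E(H),q).$$
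Take the supremum over $q$ and apply Lemma 2.2. □

### 5.1 Spherical case

Let $d\ge2$, $p\ge1$ and $C>0$. Let $F_n$ be the problem of estimating, from $n$ observations and with loss $\int|f-\hat f|^pd\mu$, a density on $S_d$ satisfying $\int|\Delta f|^pd\mu\le C$. Derivatives are taken in the weak sense.

**Theorem 5.2** *Let $a>0$ and $0<D\le\omega_d/(2a)^d$. Let $H\ni0$ be a set of bounded functions on $\mathbf R^d$ which vanish outside $[-a,a]^d$, have $\partial_kh,\partial_k^2h\in L_p(\mathbf R^d)$ for all $k$, and satisfy*
$$\int h(y)\,dy_1\equiv0,\qquad D\,\omega_d^{-p/2}\int|\Delta h|^pdy\le C .$$
*Then, with $\nu$ the Lebesgue measure,*
$$\liminf_{n\to\infty}n^{2p/(d+4)}\mathcal M(F_n)\ge D\,\omega_d^{-p/2}\mathcal M(E(H)).$$

*Proof.* By Lemma 2.2 we may assume that $H$ is finite. In polar coordinates $\theta\in(0,2\pi)\times(0,\pi)^{d-1}$, put $s_k=\sin\theta_{k+1}\cdots\sin\theta_d$, with $s_d=1$. Then
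$$d\mu=s_1\cdots s_d\,d\theta,\qquad\Delta=\sum_ks_k^{-2}\big(\partial_k^2+(k-1)\cot\theta_k\,\partial_k\big).$$

Fix $0<D'<D$ and a compact coordinate box of measure greater than $D'(2a)^d$. Put $\kappa=n^{1/(d+4)}$. Slice the box successively in $\theta_d,\dots,\theta_1$, using in direction $k$ the width $2a/(\kappa s_k)$. Here $s_k$ is evaluated at the midpoints of the slices already chosen, and incomplete slices are discarded.

The resulting cells fill the box up to measure $O(1/\kappa)$. On the cell with center $\theta^i$, the coordinates $y_k=\kappa s_k(\theta^i)(\theta_k-\theta_k^i)$ range over $[-a,a]^d$. Uniformly over the cells,
$$d\mu=(1+o(1))\kappa^{-d}dy,\qquad\Delta=\kappa^2\sum_k\big[(1+o(1))\partial_{y_k}^2+o(1)\partial_{y_k}\big],\tag{5}$$
and the density of $\mu$ does not depend on $y_1$. For large $n$ there are at least $\lfloor D'\kappa^d\rfloor$ cells, and we keep that many.

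Take $f_0=1/\omega_d$ and $T_{n,i}h=\omega_d^{-1/2}\kappa^{-2}h(y)$ on the $i$th cell. These perturbations have integral zero and tend to zero uniformly. By (5), Theorem 3.1 applies along every sequence of cells. Also by (5),
$$\int|\Delta f_{\underline h}|^pd\mu\le CD'/D+o(1)$$
uniformly in $\underline h$. Finally, (4) holds with $U_{n,i}f=\omega_d^{1/2}\kappa^2f$, written in the coordinates $y$, and $\Phi_{n,i}=(1-o(1))\omega_d^{-p/2}\kappa^{-2p-d}$.

Apply Theorem 5.1 with $\gamma_n=\kappa^2$ and let $D'\uparrow D$. □

Theorem 5.3 of [K] asserts this bound with $a=2^{-3/2}$ and $D=1$. Its functions are products $h^{<1>}(y_1)h^{<2>}(y_2,\dots,y_d)$ with $\int h^{<1>}=0$ and
$$(2d)^{p-1}\omega_d^{-p/2}\sum_k\int|\partial_k^2h|^p\le C.\tag{6}$$
They satisfy our conditions for every $D\le1$, since $|\Delta h|^p\le d^{p-1}\sum_k|\partial_k^2h|^p$. We thus obtain the bound with $D=\min(1,2^{d/2}\omega_d)$. Stirling's bound $2^{d/2}\omega_d\ge\sqrt2(4\pi e/d)^{d/2}$ shows that this equals 1 for $d\le34$.

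For large $d$ the assertion with $D=1$ is false. Take $p=2$ and $h=\psi\otimes\dots\otimes\psi$, where $\psi\in C_c^\infty(-a,a)$, $\int\psi=0$ and $\int\psi^2=1$. Then $\pm h$ satisfy (6) with $C=2cd^2/\omega_d$, where $c=\int(\psi'')^2$. Projecting actions on $h$ and using Lemma 4.2, the asserted lower bound is at least $0.449/\omega_d$.

On the other hand, the series estimator using the $N_k\sim2k^d/d!$ harmonics of degree at most $k$ has risk at most $N_k/(n\omega_d)+C/k^4$. With $k\sim(d/3)n^{1/(d+4)}$, its normalized risk is asymptotically at most
$$\big(2(e/3)^d+162c/d^2\big)/\omega_d ,$$
which is smaller than $0.449/\omega_d$ for large $d$.

## 6 The Pointwise Constant for Small Exponents

It remains to bound $R_p$, the Gaussian minimax risk for estimating $h(0)$ over the class (3), when $p\le2$. We add to the two-point prior a normally distributed baseline.

**Lemma 6.1** *We have $R_p\ge0.449$ for $0<p\le2$, and $R_2\ge0.479$.*

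*Proof.* Let $k(u)=\min\{1,(4-u)_+/3\}$, so that $\langle\varphi,k\rangle=3/2$ and $\|k\|^2=6$. Take $h=\varepsilon\varphi+bk$, where $\varepsilon$ is a fair sign and $b$ is an independent standard normal variable. Condition (3) holds when $-5\le\varepsilon b\le3$, so it fails with probability less than $\eta=0.00136$.

Put $\sigma=7^{-1/2}$, $\tau=11/7$ and $K=\tau+2.3\sigma$. The Bayes risk for the loss $\min(|h(0)-a|,K)^p$ is at most $R_p+\eta K^p$. We will bound it from below.

*The posterior.* Completing the square shows that, given $\varepsilon$ and the data, $h(0)=\varepsilon+b$ is normal with mean $X(k)/7+\varepsilon\tau/2$ and variance $\sigma^2$. The posterior probability $r$ of $\varepsilon=1$ has odds $e^{2S}$, where $S=X(\varphi)-\frac3{14}X(k)$. Given $\varepsilon$, $S$ is $N(\varepsilon s^2,s^2)$ with $s^2=19/28$. By (1) and (2), with $v=e^{-Z^2/4}$,
$$\mathrm E\,r(1-r)=\frac{e^{-s^2/2}}4\,\mathrm E\frac1{\cosh(sZ)}\ge\frac{\sqrt2}6e^{-3s^2/4}>w:=0.1416 .$$

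*The posterior risk.* Let $\Psi(x)=\mathrm E\min(|x+\sigma Z|,K)^p$. This is a nondecreasing concave function of $x^2$. Indeed, the noncentral chi-square variable $(x/\sigma+Z)^2$ is distributed as $Z^2$ plus an independent compound Poisson process with positive jumps, at time $x^2/\sigma^2$. A nondecreasing concave function of this sum has nonincreasing expected increments over equal time steps, and $u\mapsto\min(\sigma\sqrt u,K)^p$ is such a function. Therefore
$$\Psi(x)\ge\Psi(0)+(\Psi(\tau)-\Psi(0))\min(|x|/\tau,1)^2 .$$
The two conditional means are $\tau$ apart, and $ry^2+(1-r)z^2\ge r(1-r)$ when $y+z\ge1$. Every action thus has posterior risk at least $\Psi(0)+(\Psi(\tau)-\Psi(0))r(1-r)$. Consequently
$$R_p\ge Q_1(p)+Q_2(p),\qquad Q_1(p)=(1-w)\Psi(0),\qquad Q_2(p)=w\Psi(\tau)-\eta K^p .$$

*Evaluation.* Put $x=p-3/2$. We have
$$\Psi(0)\ge\mathrm E|\sigma Z|^p-10^{-8}=(2/7)^{p/2}\,\Gamma\big(\tfrac{p+1}2\big)/\sqrt\pi-10^{-8}.$$
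Moments are log-convex in $p$, so the tangent at $p=3/2$ gives
$$Q_1(p)\ge0.1715\,e^{-\lambda_1x},\qquad\lambda_1=\tfrac12\big(\log\tfrac72-\tfrac{\Gamma'}\Gamma(\tfrac54)\big)=0.7401\ldots$$

Next, $Q_2(p)$ is the $p$th moment of a positive measure on $[0,K]$. This is $w$ times the law of $\min(|\tau+\sigma Z|,K)$, with mass $\eta$ removed from the part $Z>2.3$, whose mass exceeds $0.0015$. Split it according to $Z<-1/2$, $|Z|\le1/2$ and $Z>1/2$. From the normal distribution function and density at $1/2$ and $2.3$, the three parts have masses at least $0.04368$, $0.05422$, $0.04232$ and means at least $1.140$, $1.571$, $1.984$. For $p\ge1$, Jensen's inequality and log-convexity give
$$Q_2(p)\ge0.04368\cdot1.140^p+0.05422\cdot1.571^p+0.04232\cdot1.984^p\ge0.2781\,e^{\lambda_2x},\tag{7}$$
where $\lambda_2=0.4896\ldots$ is the logarithmic derivative of the middle expression at $p=3/2$.

For $1\le p\le2$, use $e^y\ge1+y+y^2/3$, valid for $y\ge-1$, to obtain
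$$R_p\ge0.4496-0.01|x|+0.05x^2\ge0.4491 .$$

For $p<1$ we have $Q_2(p)\ge K^{p-1}Q_2(1)$, with $Q_2(1)>0.218$ and $\log K<0.9$. Putting $y=1-p$,
$$R_p\ge0.248\,e^{0.74y}+0.218\,e^{-0.9y}\ge0.466-0.013y>0.449 .$$

Finally, $Q_1(2)>0.1226$, and the middle expression of (7) exceeds $0.3571$ at $p=2$. Hence $R_2>0.479$. □
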